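\documentclass[11pt,reqno]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm,enumerate}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator*{\argmax}{argmax}
\renewcommand{\Pr}{\mathrm{Pr}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\calA}{\mathcal A}
\newcommand{\calE}{\mathcal E}
\newcommand{\calG}{\mathcal G}
\newcommand{\calL}{\mathcal L}
\newcommand{\calN}{\mathcal N}
\newcommand{\calT}{\mathcal T}
\newcommand{\calZ}{\mathcal Z}
\newcommand{\F}{\mathscr F}
\newcommand{\dBL}{d_{\mathrm{BL}}}
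\newcommand{\pto}{\overset{\mathrm p}{\to}}
\newcommand{\dom}{\lessapprox}
\newcommand{\dd}{\mathrm d}
\allowdisplaybreaks

\title[Two-scale asymptotics in every direction]{Two-Scale Asymptotics in Every Direction\\
for Maximum Score and Non-Smooth M-Estimators\\ with Two-Way Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For balanced two-way arrays, \citet{CR} approximate the maximum score estimator
by the sum of a Gaussian and a Chernoff-type vector. They require cell-level
noise in the covariates, and they leave open the mixed case, in which the
Gaussian term dominates in some directions and vanishes in others. We show that,
on an \(N_1\times N_2\) array, the estimator differs from the maximiser of the
H\'ajek projection of its criterion by \((N_1N_2)^{-1/3}\) times an
asymptotically independent Chernoff-type vector. This holds for any cluster-level
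variance, any polynomial aspect ratio, and covariates that may be functions of
the cluster shocks alone. We then settle the mixed case. If the Hessian of the
projected criterion is \(\nu\)-H\"older and
\(N_1\le N_2=o(N_1^{(1+3\nu)/2})\), the two-scale approximation holds uniformly
over convex sets. For \(N_2\le N_1^\kappa\) with \(\kappa<2\), a feasible
bootstrap then gives asymptotically exact intervals in every direction. The
threshold is sharp. For balanced arrays it is \(\nu>1/3\), and for every
\(\nu<1/3\) the coverage can tend to zero.
\end{abstract}

\maketitle

\section{Introduction}

With independent observations, the maximum score estimator of \citet{Manski}
has cube-root asymptotics \citep{KP}. \citet{CR}, henceforth CR, showed that
multiway clustering makes it asymptotically normal at the rate \(n^{1/2}\),
where \(n\) is the smallest number of clusters. For balanced two-way arrays their
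Theorem~3 refines this to the two-scale approximation
\begin{equation}\label{eq:intro}
  \hat\theta_n-\theta_0\approx A_0^{-1}G_n+n^{-2/3}\calZ\qquad\text{in law},
\end{equation}
where \(G_n\) is Gaussian and \(\calZ\) is an independent Chernoff-type vector.
Their Theorems~4 and~5 give a bootstrap counterpart and size control.

That theory has three restrictions. First, the error in \eqref{eq:intro} is small
only relative to the largest coordinate of \(\hat\theta_n-\theta_0\). Under a
fixed law with non-zero cluster-level variance the error is \(o_P(n^{-1/2})\),
so the cube-root term is not identified. In particular, the law of
\(a'\hat\theta_n\) is not determined when the Gaussian term vanishes in the
direction \(a\) but not in every direction. CR call this the mixed case and
state it as an open problem. Second, the covariates must have a density given
the row and column shocks together. This excludes covariates built from the
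characteristics of the two units, which are common in network models. Third, the
array must be balanced.

This paper addresses all three. Let the array be \(N_1\times N_2\), with
\(n=N_1\le N_2\) and \(N_2\) at most polynomial in \(n\), and put
\(r=(N_1N_2)^{1/3}\). Let \(\bar\theta_n\) maximise the H\'ajek projection of the
criterion. Theorem~\ref{thm:main} shows that
\(r(\hat\theta_n-\bar\theta_n)\leadsto\calZ\), whatever the cluster-level
variance. The residual is asymptotically independent of \(\bar\theta_n\), even
when \(\bar\theta_n\) is observed to precision \(1/r\). For maximum score, the
distributional conditions are only those under which CR prove asymptotic
normality (Proposition~\ref{prp:ms}). Theorem~\ref{thm:boot} is the analogue for
the modified bootstrap.

The mixed case then depends on the non-linear part of \(\bar\theta_n\). If the
Hessian of the projected criterion is \(\nu\)-H\"older, this part is
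\(O_P(n^{-(1+\nu)/2})\), which is \(o_P(1/r)\) when
\(N_2=o(N_1^{(1+3\nu)/2})\). Under this condition \eqref{eq:intro} holds
uniformly over convex sets, with \(r^{-1}\) for \(n^{-2/3}\)
(Theorem~\ref{thm:convex}). Bootstrap intervals are then valid for every linear
combination of the parameters (Theorem~\ref{thm:size}), given a Hessian estimate
that Proposition~\ref{prp:hess} supplies. Theorem~\ref{thm:sharp} shows that the
condition cannot be relaxed. In particular, the intervals of CR can have limiting
coverage zero in the mixed case under their own assumptions.

The difficulty is that the cube-root term comes from a window of width \(1/r\)
around \(\bar\theta_n\). This centre fluctuates over many window widths, and it
is a function of the cluster shocks. One cannot condition on those shocks,
because without cell-level noise they also drive the process inside the window.
We instead fix a location \(t\) and couple the smooth gradient and the rough
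process at \(t\) with independent Gaussian vectors. The coupling fails with
probability smaller than any power of \(n\), so it can be integrated over \(t\).

The framework, the bootstrap with its inflation factor \(2^{1/3}\), and the
rescaling that removes this factor are all due to CR. Their bootstrap combines
the reshaping of \citet{CJN} with the multiplier weights of \citet{CKS}. The
coupling is that of \citet{Zaitsev}, applied on a growing grid as in \citet{BM}.
Theorem~\ref{thm:main} is a limit law for a remainder, in the tradition of
\citet{Kiefer}. Gaussian limits for degenerate statistics with localised kernels
go back to \citet{Hall} and \citet{deJong}, and \citet{Radchenko} studies
M-estimators whose components converge at different rates. Degeneracy under
two-way clustering is treated for means and GMM by \citet{Menzel}, \citet{DDG}
and \citet{HLSW}, for \(U\)-statistics by \citet{LeMinh}, and for quantile
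regression by \citet{HL}. No cube-root term arises in those problems. Like the
two-scale theory of CR, our results concern two clustering dimensions.

\subsection*{Notation}
We write \(\|\cdot\|\) for the Euclidean and spectral norms, \(e_j\) for the
standard basis vectors, \(\calL\) for a law and \(\leadsto\) for weak
convergence. The bounded Lipschitz distance is \(\dBL\), and \(\calE^\delta\) is
the closed \(\delta\)-neighbourhood of a set \(\calE\). Constants \(C\) do not
depend on \(n\), and inequalities are asserted for large \(n\). Probability
spaces are complete, so suprema of jointly measurable processes are measurable.

\section{Non-Smooth M-Estimation under Two-Way Dependence}\label{sec:general}

\subsection{Sampling and the Hoeffding-type decomposition}

We work with the usual representation of a separately exchangeable, dissociated
array. Its law may change with \(n\).

\begin{assumption}\label{asm:array}
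\(W_{ij}=\tau_n(U_{1i},U_{2j},V_{ij})\) for \(i\le N_1\) and \(j\le N_2\), where
\(\tau_n\) is Borel and the row shocks \(U_{1i}\), column shocks \(U_{2j}\) and
cell shocks \(V_{ij}\) are independent and uniform on \([0,1]\). For some fixed
\(\kappa\ge1\), \(n=N_1\le N_2\le n^\kappa\).
\end{assumption}

Throughout, \(r=(N_1N_2)^{1/3}\), so that \(n^{2/3}\le r\le N_2^{2/3}\). For a
function \(f\) of the three shocks of a cell, let \(f_{ij}\) be its value in
cell \((i,j)\). For weights \(w=(w_{ij})\), put
\[
  \pi_{ij}f=f_{ij}-\E[f_{ij}\mid U_{1i}]-\E[f_{ij}\mid U_{2j}]+\E f_{ij},
  \qquad H^w[f]=r^{-3}\sum_{i,j}w_{ij}\,\pi_{ij}f ,
\]
and write \(H\) when all weights are one. Given functions \(m_\theta\),
\(\theta\in\Theta\subseteq\R^d\), define \(M_0(\theta)=\E m_\theta(W_{11})\) and
\[
  \mu_k(\theta,u)=\E[m_\theta(W_{11})\mid U_{k1}=u],\qquad
  \hat\mu_k(\theta)=N_k^{-1}\sum_i\mu_k(\theta,U_{ki}),\qquad k=1,2 .
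\]
The sample criterion is its H\'ajek projection \(\bar M_n\) plus a degenerate part:
\[
  \hat M_n(\theta):=r^{-3}\sum_{i,j}m_\theta(W_{ij})=\bar M_n(\theta)+H[m_\theta],
  \qquad \bar M_n:=\hat\mu_1+\hat\mu_2-M_0 .
\]

\subsection{The estimator and the bootstrap}

Let \(\calN\subseteq\Theta\) be a closed ball of positive radius centred at
\(\theta_0\). The objects \(\calN\), \(\theta_0\), \(A_0\) and \(\Lambda\) do
not depend on \(n\).

\begin{assumption}\label{asm:crit}
There are functions \(D_1,D_2\), which may depend on \(n\), with
\(\sup_n\E D_k(U_{k1})^2<\infty\), such that the following hold for \(k=1,2\).
\begin{enumerate}[(i)]
\item \(m_\theta(w)\) is jointly Borel and \(|m_\theta|\le1\). The estimator
satisfies \(\hat\theta_n\pto\theta_0\) and
\(\hat M_n(\hat\theta_n)\ge\sup_{\calN}\hat M_n-o_P(r^{-2})\).
\item \(\mu_k(\cdot,u)\) is twice continuously differentiable on \(\calN\), with
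\(\|\nabla\mu_k(\theta,u)\|+\|\nabla^2\mu_k(\theta,u)\|\le D_k(u)\). Moreover
\(\nabla M_0(\theta_0)=0\), \(A_0=-\nabla^2M_0(\theta_0)\) is positive definite,
and, as \(\delta\to0\),
\[
  \omega(\delta):=\sup_{n,k}\E\sup_{\|\theta-\theta_0\|\le\delta}
  \|\nabla^2\mu_k(\theta,U_{k1})-\nabla^2\mu_k(\theta_0,U_{k1})\|\to0 .
\]
\item For \(\theta\in\calN\) and \(\delta>0\), the envelope
\(F_{\theta,\delta}=\sup_{\theta'\in\calN,\|\theta'-\theta\|\le\delta}
|m_{\theta'}-m_\theta|\) satisfies
\(\E[F_{\theta,\delta}(W_{11})\mid U_{k1}]\le D_k(U_{k1})\,\delta\).
\item For every \(v\in\R^d\),
\(\delta_n^{-1}\E(m_{\theta_n+\delta_nv}-m_{\theta_n})^2\to\Lambda(v)\) whenever
\(\theta_n\to\theta_0\) and \(0<\delta_n\to0\). Also \(\Lambda(v)>0\) for \(v\ne0\).
\end{enumerate}
\end{assumption}

Condition (iii) conditions on one cluster shock at a time. It is weaker than
Assumption~5(ii) of CR, which conditions on both and adds an entropy bound.
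Condition (ii) replaces their stochastic differentiability condition by
ordinary differentiability. This asks more in general, but it is how they verify
their condition for maximum score.

By (iii) and (iv), \(\Lambda\) is even, positively homogeneous of degree one and
at most \(C\|\cdot\|\). By polarisation,
\(\frac12\{\Lambda(v)+\Lambda(u)-\Lambda(v-u)\}\) is a covariance kernel. Let
\(\mathbb W\) be the continuous centred Gaussian process with this kernel. For
\(b>0\) and positive definite \(A\), put
\[
  \calZ_{b,A}=\argmax_{v\in\R^d}\bigl\{\sqrt b\,\mathbb W(v)-\tfrac12v'Av\bigr\},
  \qquad \calZ=\calZ_{1,A_0}.
\]
The maximiser exists and is unique almost surely
\citep[Lemmas~2.5 and~2.6]{KP}. By scaling, \(\calZ_{b,\rho A_0}\) has the law of
\((b/\rho^2)^{1/3}\calZ\). Lemma~2 of CR states that the law of \(\calZ\) is
equivalent to Lebesgue measure. Its proof uses only the properties of
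\(\Lambda\) and \(\mathbb W\) listed here.

For the bootstrap, let \(\xi_{ki}\) be i.i.d.\ bounded variables with mean zero
and variance one, with averages \(\bar\xi_k=N_k^{-1}\sum_i\xi_{ki}\). They are
independent of the shocks and of any randomisation in the estimators. For a
fixed \(\rho>0\) and a symmetric estimate \(\tilde A_n\), define
\begin{equation}\label{eq:boot}
\begin{gathered}
  \tilde M_n^*(\theta)=r^{-3}\sum_{i,j}w^*_{ij}m_\theta(W_{ij})
  -\frac\rho2(\theta-\hat\theta_n)'\tilde A_n(\theta-\hat\theta_n),\\
  w^*_{ij}=(\xi_{1i}-\bar\xi_1)+(\xi_{2j}-\bar\xi_2).
\end{gathered}
\end{equation}
The choice \(\rho=1\) is the main procedure of CR, and \(\rho=1/2\) is the
rescaled version in their Section~2.4. We write \(\bm W_n\) for the data together
with \(\hat\theta_n\) and \(\tilde A_n\).

\begin{assumption}\label{asm:boot}
\(\kappa<2\), \(\tilde A_n\pto A_0\), \(\tilde\theta_n^*\pto\theta_0\), and
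\(\tilde M_n^*(\tilde\theta_n^*)\ge\sup_{\calN}\tilde M_n^*-o_P(r^{-2})\).
\end{assumption}

The bootstrap criterion splits as
\(\tilde M_n^*(\theta)=\bar M_n^*(\theta)+H^{w^*}[m_\theta]\), where
\begin{equation}\label{eq:barstar}
  \bar M_n^*(\theta)=\sum_k\frac1{N_k}\sum_i\xi_{ki}
  \{\mu_k(\theta,U_{ki})-\hat\mu_k(\theta)\}
  -\frac\rho2(\theta-\hat\theta_n)'\tilde A_n(\theta-\hat\theta_n).
\end{equation}

\subsection{The cube-root term}

Let \(\bar\theta_n\) and \(\bar\theta_n^*\) be measurable maximisers of
\(\bar M_n\) and \(\bar M_n^*\) over
\(\calT=\{t:\|t-\theta_0\|\le n^{-1/4}\}\). With the scores
\(\Delta_{ki}=\nabla\mu_k(\theta_0,U_{ki})\), define
\begin{gather*}
  \bar\psi_n=\sum_k\frac1{N_k}\sum_i\Delta_{ki},\qquad
  \psi_n^*=\sum_k\frac1{N_k}\sum_i(\xi_{ki}-\bar\xi_k)\Delta_{ki},\\
  \Omega_n=\var(\bar\psi_n),\qquad
  S_n=(A_0^{-1}\Omega_nA_0^{-1}+r^{-2}I)^{1/2}.
\end{gather*}
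The scales \(\sigma_n\) and \(\sigma_{n,a}\) of CR correspond to \(\|S_n\|\) and
\(\|S_na\|\).

\begin{theorem}[The cube-root term]\label{thm:main}
Suppose Assumptions~\ref{asm:array} and~\ref{asm:crit} hold.
\begin{enumerate}[(a)]
\item \(\dBL\bigl(\calL\{r(\bar\theta_n-\theta_0),\,r(\hat\theta_n-\bar\theta_n)\},\
\calL\{r(\bar\theta_n-\theta_0)\}\otimes\calL(\calZ)\bigr)\to0\).
\item \(\bar\theta_n-\theta_0-A_0^{-1}\bar\psi_n=o_P(\|S_n\|)\). This remainder is
\(O_P(n^{-(1+\nu)/2})\) if \(\omega(\delta)=O(\delta^\nu)\) for some \(\nu\in(0,1]\).
\end{enumerate}
\end{theorem}

The theorem does not restrict \(\Omega_n\), and \(r(\bar\theta_n-\theta_0)\) need
not be tight. Part (a) therefore says more than joint weak convergence of
\(n^{1/2}(\bar\theta_n-\theta_0)\) and the residual. It gives independence on
the finest scale that any direction can require.

\begin{theorem}[The cube-root term of the modified bootstrap]\label{thm:boot}
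Suppose Assumptions~\ref{asm:array}--\ref{asm:boot} hold, and let \(\calL^*\)
denote laws given \(\bm W_n\).
\begin{enumerate}[(a)]
\item \(\dBL\bigl(\calL^*\{r(\bar\theta^*_n-\hat\theta_n),\,
r(\tilde\theta^*_n-\bar\theta^*_n)\},\
\calL^*\{r(\bar\theta^*_n-\hat\theta_n)\}\otimes
\calL\{(2/\rho^2)^{1/3}\calZ\}\bigr)\pto0\).
\item \(\rho(\bar\theta_n^*-\hat\theta_n)-A_0^{-1}\psi_n^*=o_P(\|S_n\|)\). This
remainder is \(O_P(n^{-1/2})(n^{-\nu/2}+\|\tilde A_n-A_0\|)\) if
\(\omega(\delta)=O(\delta^\nu)\) for some \(\nu\in(0,1]\).
\end{enumerate}
\end{theorem}

\subsection{The mixed case and size control}

We use three further conditions. In the first, \(0/0=0\).
\begin{enumerate}
\item[(L)] The variables \((x'\Delta_{k1})^2/\E(x'\Delta_{k1})^2\) are uniformly
integrable over \(n\), \(k\) and \(x\in\R^d\).
\item[(H)] For some \(\nu\in(0,1]\), \(\omega(\delta)=O(\delta^\nu)\) and
\(N_2=o(N_1^{(1+3\nu)/2})\).
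\item[(A)] \(\tilde A_n-A_0=o_P(n^{1/2}/r)\).
\end{enumerate}
Condition (L) is a directional form of the uniform integrability assumed by CR,
and it holds automatically under a fixed law. The growth condition in (H) is
equivalent to \(rn^{-(1+\nu)/2}\to0\). For balanced arrays it means \(\nu>1/3\),
and (A) means \(\tilde A_n-A_0=o_P(n^{-1/6})\).

\begin{theorem}[Two-scale asymptotics in every direction]\label{thm:convex}
Suppose Assumptions~\ref{asm:array} and~\ref{asm:crit}, \textup{(L)} and
\textup{(H)} hold, and let \(G_n\sim N(0,\Omega_n)\) be independent of \(\calZ\).
Then \(r(\hat\theta_n-\theta_0-A_0^{-1}\bar\psi_n)\leadsto\calZ\) and, with the
supremum taken over convex Borel sets,
\[
  \sup_{\calE}\bigl|\Pr(\hat\theta_n-\theta_0\in\calE)
  -\Pr(A_0^{-1}G_n+r^{-1}\calZ\in\calE)\bigr|\to0 .
\]
If Assumption~\ref{asm:boot} and \textup{(A)} also hold, then
\[
  \sup_{\calE}\bigl|\Pr\{\rho(\tilde\theta_n^*-\hat\theta_n)\in\calE\mid\bm W_n\}
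  -\Pr\{A_0^{-1}G_n+(2\rho)^{1/3}r^{-1}\calZ\in\calE\}\bigr|\pto0 .
\]
\end{theorem}

In particular, \(ra'(\hat\theta_n-\theta_0)\leadsto a'\calZ\) whenever
\(a'A_0^{-1}\Omega_nA_0^{-1}a=o(r^{-2})\), even if other directions converge at
the rate \(n^{1/2}\). Without (H) and (A), both approximations still hold in
\(\dBL\) after division by \(\|S_n\|\); see Section~\ref{sec:prf-size}. These
are the approximations in Theorems~3 and~4 of CR, now without balance or
cell-level noise.

\begin{theorem}[Size control in every direction]\label{thm:size}
Suppose Assumptions~\ref{asm:array}--\ref{asm:boot} and \textup{(L)} hold, and let
\(a_n\) be unit vectors. Suppose either that \textup{(H)} and \textup{(A)} hold,
or that \(\liminf_n\|S_na_n\|/\|S_n\|>0\). For \(\alpha\in(0,1)\), let
\(\hat q_n\) be the smallest \((1-\alpha)\)-quantile of
\(\rho|a_n'(\tilde\theta_n^*-\hat\theta_n)|\) given \(\bm W_n\), and let
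\(\mathrm{CI}_n=[a_n'\hat\theta_n-\hat q_n,\,a_n'\hat\theta_n+\hat q_n]\).
\begin{enumerate}[(a)]
\item If \(\rho=1/2\), then \(\Pr(a_n'\theta_0\in\mathrm{CI}_n)\to1-\alpha\).
\item If \(\rho=1\), then \(\liminf_n\Pr(a_n'\theta_0\in\mathrm{CI}_n)\ge1-\alpha\).
The coverage tends to \(1-\alpha\) if \(r\|S_na_n\|\to\infty\).
\end{enumerate}
\end{theorem}

The second alternative is the condition of Theorem~5 of CR. Under the first,
\(a_n\) is arbitrary. Size control is then uniform over directions, and over any
class of laws all of whose sequences satisfy the assumptions.

Condition (A) can be met without knowing \(\nu\). We use numerical
differentiation, as do \citet{CJN} and CR, but with the step \(n^{-1/2}\).

\begin{proposition}[Hessian estimation]\label{prp:hess}
Let \(\tilde A_n\) have entries \(\{\hat D(e_j+e_l)-\hat D(e_j-e_l)\}/4\), where
\[
  \hat D(u)=-n\{\hat M_n(\hat\theta_n+n^{-1/2}u)-2\hat M_n(\hat\theta_n)
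  +\hat M_n(\hat\theta_n-n^{-1/2}u)\}.
\]
Under Assumptions~\ref{asm:array} and~\ref{asm:crit}, \(\tilde A_n\pto A_0\). If
\textup{(H)} holds, so does \textup{(A)}.
\end{proposition}

\section{The Maximum Score Estimator}\label{sec:ms}

Let \(W=(Y,X)\), where \(X=(X_1,\tilde X')'\in\R^{1+d}\) and
\(Y=2\cdot\ind\{X'\beta_0\ge\epsilon\}-1\) with \(\|\beta_0\|=1\). The estimator
\(\hat\beta_n\) maximises the sample mean of \(\ind\{YX'\beta\ge0\}\) over the
unit sphere to within \(o_P(r^{-2})\). Choose coordinates in which
\(\beta_{0,1}>0\), and use the chart \(\beta\propto(1,\theta')'\). Then
\(m_\theta(y,x)=\ind\{y(x_1+\tilde x'\theta)\ge0\}\), and \(\hat\theta_n\) is the
coordinate of \(\hat\beta_n\), set to zero if \(\hat\beta_{n,1}\le0\). In this
section the law of the array is fixed.

\begin{assumption}\label{asm:ms}\hfill
\begin{enumerate}[(i)]
\item \(\mathrm{Med}[\epsilon\mid X]=0\). For each unit vector \(\beta\ne\beta_0\),
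there is positive probability that \(\E[Y\mid X]\ne0\) and
\((X'\beta)(X'\beta_0)<0\).
\item For \(k=1,2\), \(X\) has a density \(p_k(x\mid u)\) given \(U_{k1}=u\). Both
\(p_k\) and \(g_k(x,u)=\E[Y\mid X=x,U_{k1}=u]\) are continuously differentiable
in \(x\). For some \(\eta>0\) and square-integrable \(\bar D_k\),
\[
  p_k+\|\nabla_xp_k\|+p_k\|\nabla_xg_k\|\le\bar D_k(u)(1+\|x\|)^{-d-3-\eta}.
\]
\item \(A_0=-\nabla^2M_0(\theta_0)\) is positive definite.
\end{enumerate}
\end{assumption}

These conditions follow from Assumptions~6 and~7 of CR, which give their
asymptotic normality result. Their Assumption~8, which imposes balance and a
density given both cluster shocks, is not needed.

\begin{proposition}\label{prp:ms}
Assumptions~\ref{asm:array} and~\ref{asm:ms} imply Assumption~\ref{asm:crit}, with
\[
  \Lambda(v)=\int|\tilde x'v|\,f_X(-\tilde x'\theta_0,\tilde x)\,\dd\tilde x ,
\]
where \(f_X\) is the density of \(X\). If each \(\partial_{x_1}(g_kp_k)\) is
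\(\nu\)-H\"older in \(x_1\) with constant
\(\bar D_k(u)(1+\|\tilde x\|)^{-d-3-\eta}\), where \(\nu\in(0,1]\), then
\(\omega(\delta)=O(\delta^\nu)\). If \(\tilde A_n\pto A_0\) and
\(\tilde\theta_n^*\) maximises \eqref{eq:boot} over \(\R^d\) to within
\(o_P(r^{-2})\), then \(\tilde\theta^*_n\pto\theta_0\).
\end{proposition}

\begin{example}[No cell-level noise]
Let \(X_{ij}=X_i^{(1)}+X_j^{(2)}\) and
\(\epsilon_{ij}=\epsilon_i^{(1)}+\epsilon_j^{(2)}\), with independent standard
Gaussian components. Given the shock of one cluster, \(X\) is Gaussian and
\(g_k\) is an affine function of a probit, so Proposition~\ref{prp:ms} applies
with \(\nu=1\). Given both shocks the observation is constant, so the two-scale
theory of CR does not apply. \(\lozenge\)
\end{example}

The last result shows that the rates in (H) and (A) cannot be improved.

\begin{theorem}[Sharpness]\label{thm:sharp}
For each \(\nu\in(0,1]\) there is a law with \(d=2\) and \(\theta_0=0\) that
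satisfies Assumption~\ref{asm:ms} and \(\omega(\delta)=O(\delta^\nu)\). Its
covariates are independent of the cluster shocks, \(A_0\) is a multiple of \(I\),
and \(\Omega_n\) is a positive multiple of \(e_1e_1'\). Under
Assumption~\ref{asm:array} it has the following properties.
\begin{enumerate}[(a)]
\item If \(N_2/N_1^{(1+3\nu)/2}\to s\in(0,\infty)\), then
\(r\hat\theta_{n,2}\leadsto c_\nu s^{1/3}|Z_0|^{1+\nu}+\calZ_2\), where
\(c_\nu>0\) and \(Z_0\sim N(0,1)\) is independent of \(\calZ\). Hence the
conclusion of Theorem~\ref{thm:convex} fails.
\item If \(N_2/N_1^{(1+3\nu)/2}\to\infty\), then \(r\hat\theta_{n,2}\pto\infty\).
If also Assumption~\ref{asm:boot} holds with \(\tilde A_n=A_0\), the coverage of
\(\mathrm{CI}_n\) for \(a_n=e_2\) tends to zero.
\item Suppose that \(N_2=o(N_1^{(1+3\nu)/2})\) and \(\kappa<2\), and let
\(\delta_n\to0\) with \(\delta_nr/n^{1/2}\to\infty\). Then there are
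\(\tilde A_n=A_0+O(\delta_n)\) and \(a_n\) for which the coverage of
\(\mathrm{CI}_n\) tends to zero.
\end{enumerate}
\end{theorem}

For \(N_1=N_2\) the law constructed in the proof satisfies Assumptions~6--8 of
CR. Part (b) with \(\nu<1/3\) thus shows that the condition on the direction in
their Theorem~5 cannot simply be deleted. Sharpness here refers to the two-scale
law and to the modified bootstrap. We do not claim that every other procedure
fails beyond the threshold.

\appendix

\section{Proofs for Section~\ref{sec:general}}

Assumptions~\ref{asm:array} and~\ref{asm:crit} are in force. Put
\[
  \ell=\log n,\qquad h=\ell^{-3},\qquad L=\ell^4,\qquad
  \calG=\{v\in h\mathbb Z^d:\|v\|\le2\ell\}.
\]
Let \(\bm U_k=(U_{ki})_i\), \(\chi_k(u)=\ind\{D_k(u)\le L\}\) and
\(\chi(u_1,u_2)=\chi_1(u_1)\chi_2(u_2)\). A cluster is \emph{light} if
\(\chi_k(U_{ki})=1\), and \emph{heavy} otherwise.

We write \(X\dom a_n\) if \((\E\|X\|^q)^{1/q}\le C_q\ell^{C_q}a_n\) for every
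\(q\ge2\), uniformly in all non-random parameters of \(X\). An event or a
non-negative variable is \emph{negligible} if its probability or mean is
\(O(n^{-q})\) for every \(q\), again uniformly. The relation \(\dom\) passes to
products and conditional expectations. For arrays indexed by \(\calG\) it can be
checked entry by entry, because \(|\calG|\le\ell^C\). By Burkholder's inequality,
\begin{equation}\label{eq:burk}
  \text{martingale differences }X_1,\dots,X_J\dom a_n\quad\text{satisfy}\quad
  \textstyle\sum_jX_j\dom J^{1/2}a_n .
\end{equation}
This covers variables that are conditionally independent and centred.

We use two published inequalities. First, independent random vectors
\(X_j\in[0,\infty)^p\), \(p\ge2\), satisfy
\begin{equation}\label{eq:cck}
  \E\max_l\sum_jX_{jl}\le C\Bigl(\max_l\E\sum_jX_{jl}
  +\log p\;\E\max_{j,l}X_{jl}\Bigr)
\end{equation}
\citep[Lemma~9]{CCK}. Second, let \(X_j\in\R^p\) be independent and centred, with
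\(\|X_j\|\le B\), and let \(\delta>0\). Then \(\sum_jX_j\) can be coupled with a
centred Gaussian vector \(Z\) of the same covariance so that
\begin{equation}\label{eq:zaitsev}
  \Pr\Bigl(\Bigl\|\sum_jX_j-Z\Bigr\|>\delta\Bigr)\le
  C_1p^2\exp\{-C_2\delta/(p^2B)\}.
\end{equation}
This is due to \citet{Zaitsev}, in the form of \citet[(1.1)]{BM}. The constants
in both inequalities are universal.

\subsection{Auxiliary results on the degenerate part}

\begin{lemma}[A bound uniform in the location]\label{lem:max}
Let the weights \(w_{ij}\) be uniformly bounded and independent of the shocks.
Let \((\chi',\vartheta)\) be \((1,1)\) or \((1-\chi,1/L)\). For
\(\delta\ge r^{-2}\),
\[
  \E\sup_{\theta,\theta'\in\calN,\ \|\theta-\theta'\|\le\delta}
  \bigl|H^w[(m_{\theta'}-m_\theta)\chi']\bigr|\le C\ell\,(\vartheta\delta/r^3)^{1/2}.
\]
\end{lemma}

\begin{proof}
First consider, for any \(\delta>0\), a class of at most \(n^C\) functions \(f\)
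with \(|f|\le2\), \(\E[|f_{11}|\mid U_{k1}]\le C\delta D_k(U_{k1})\) for
\(k=1,2\), and \(\E|f_{11}|\le C\vartheta\delta\). Apply \eqref{eq:cck} to the
columns given \(\bm U_1\), then to the row shocks, and then to the rows given
\(\bm U_2\). Since \(\E\max_iD_k(U_{ki})\le CN_k^{1/2}\), this gives
\begin{align*}
  \E\max_f\sum_{i,j}|f_{ij}|&\le CN_2\,\E\max_f\sum_i\E[|f_{i1}|\mid U_{1i}]
   +C\ell\,\E\max_{f,j}\sum_i|f_{ij}|,\\
  \E\max_f\sum_i\E[|f_{i1}|\mid U_{1i}]&\le C(N_1\vartheta\delta+\ell\delta N_1^{1/2}),\\
  \E\max_{f,j}\sum_i|f_{ij}|&\le C(N_1\delta N_2^{1/2}+\ell).
\end{align*}
As \(\ell n^{-1/2}\le\vartheta\), it follows that
\begin{equation}\label{eq:count}
  \E\max_f\sum_{i,j}|f_{ij}|\le C(r^3\vartheta\delta+\ell^2).
\end{equation}
By Jensen's inequality, \eqref{eq:count} also holds with \(|f_{ij}|\) replaced by
its mean given \(\bm U_1\), its mean given \(\bm U_2\), or its unconditional mean.
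It therefore holds for \(|\pi_{ij}f|\) and for
\((\pi_{ij}f)^2\le8|\pi_{ij}f|\).

Given \(w\) and \(\bm U_2\), the rows of \((w_{ij}\pi_{ij}f)\) are independent and
centred. The same is true of the columns given \(w\) and \(\bm U_1\).
Symmetrising twice, with independent random signs \(s_i\) and \(s'_j\),
\begin{align*}
  \E\max_f\Bigl|\sum_{i,j}w_{ij}\pi_{ij}f\Bigr|
  &\le4\,\E\max_f\Bigl|\sum_{i,j}s_is'_jw_{ij}\pi_{ij}f\Bigr|\\
  &\le C\ell\,\E\max_f\Bigl\{\sum_{i,j}(\pi_{ij}f)^2\Bigr\}^{1/2}
  \le C\ell(r^3\vartheta\delta+\ell^2)^{1/2}.
\end{align*}
The second inequality uses, with \(q=\ell\), the fact that the \(L_q\) norm of a
bilinear form in random signs is at most \(q\) times its \(L_2\) norm.

Now let \(\delta\ge r^{-2}\), so that \(\ell^2\le r^3\vartheta\delta\), and take
an \(r^{-3}\)-net of \(\calN\) with at most \(n^C\) points. The last bound applies
to the functions \((m_{t'}-m_t)\chi'\) for net points with
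\(\|t-t'\|\le3\delta\), by Assumption~\ref{asm:crit}(iii) and
\(\E[D_k\ind\{D_k>L\}]\le C/L\). If \(\theta\) is within \(r^{-3}\) of a net point
\(t\), then \(|m_\theta-m_t|\le F_{t,r^{-3}}\). Apply \eqref{eq:count} and its
conditional versions to these envelopes, with \((\delta,\vartheta)=(r^{-3},1)\).
The largest discretisation error in \(H^w\) then has mean at most
\(Cr^{-3}\ell^2\), which is within the stated bound.
\end{proof}

For \(t\in\calT\) and \(\|v\|,\|u\|\le2\ell\), define
\begin{gather*}
  f_{t,v}=(m_{t+v/r}-m_t)\chi,\qquad \pi^v_{ij}=\pi_{ij}f_{t,v},\qquad
  K_t(v,u)=r\,\E[\pi^v_{11}\pi^u_{11}],\\
  R^v_{1i}=r^{-1}\sum_j\pi^v_{ij},\qquad R^v_{2j}=r^{-1}\sum_i\pi^v_{ij}.
\end{gather*}
Assumption~\ref{asm:crit}(iii) gives
\(\E[|f_{t,v}|\mid U_{k1}]\le2L\ell/r\) in cell \((1,1)\). Hence
\begin{equation}\label{eq:kernel}
  |\pi^v_{11}|\le8,\qquad \E[\pi^v_{11}\mid U_{k1}]=0,\qquad
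  \E[|\pi^v_{11}|\mid U_{k1}]\le8L\ell/r,\qquad k=1,2 .
\end{equation}
Let \(U^\dagger_{ki}\) equal \(U_{ki}\) for a heavy cluster and \(-1\) for a light
one. Let \(\F_k\) be generated by \(\bm U_{3-k}\) and \((U^\dagger_{ki})_i\). The
columns of shocks are independent given \(\F_2\), and the rows are independent
given \(\F_1\).

\begin{lemma}[Row and column sums]\label{lem:sums}
For \(k=1,2\) and Borel functions \(\phi\) with \(|\phi|\le1\):
\begin{enumerate}[(a)]
\item \(R^v_{ki}\dom N_k^{-1/2}+r^{-1}\le2n^{-1/2}\);
\item \(\E[\phi(U_{ki})R^v_{ki}\mid\F_k]\dom(N_kr)^{-1/2}\) and
\(\{1-\chi_k(U_{ki})\}R^v_{ki}\dom(N_kr)^{-1/2}\);
\item \(\sum_iR^v_{ki}R^u_{ki}-K_t(v,u)\dom n^{-1/3}\).
\end{enumerate}
\end{lemma}

\begin{proof}
We treat \(k=2\). The argument uses only \(N_1,N_2\ge n\), so it also covers \(k=1\).

(a) Given \(U_{2j}\), the \(\pi^v_{ij}\) are independent and centred. Bernstein's
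inequality and \eqref{eq:kernel} give \(\sum_i\pi^v_{ij}\dom(N_1/r)^{1/2}+1\).
Now use \(N_1=r^3/N_2\).

(b) The conditional mean equals
\(r^{-1}\sum_i\E[\phi(U_{2j})\pi^v_{ij}\mid U_{1i},U^\dagger_{2j}]\). Given
\(U^\dagger_{2j}\), its summands are independent and centred. Each is at most
\(CL\ell/r\) in absolute value. For a light column this follows from
\eqref{eq:kernel}, since a column is light with probability at least \(1/2\). For
a heavy column, \(f_{t,v}\) vanishes and
\(\pi^v_{ij}=\E f_{t,v}-\E[f_{t,v}\mid U_{1i}]\). So \eqref{eq:burk} gives the
bound \(N_1^{1/2}r^{-2}=(N_2r)^{-1/2}\). The formula for heavy columns also shows
that \(\{1-\chi_2(U_{2j})\}R^v_{2j}\) is \(\F_2\)-measurable. Taking
\(\phi=1-\chi_2\) gives the second claim.

(c) The columns are independent given \(\bm U_1\). By (a) and \eqref{eq:burk},
\(\sum_jR^v_{2j}R^u_{2j}\) differs from its mean given \(\bm U_1\) by
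\(\dom N_2^{1/2}(N_2^{-1}+r^{-2})\le n^{-1/2}+r^{-1/2}\). That mean is
\[
  \frac1{N_1}\sum_ir\,\E[\pi^v_{i1}\pi^u_{i1}\mid U_{1i}]
  +\frac r{N_1}\sum_{i\ne i'}g(U_{1i},U_{1i'}),\qquad
  g(U_{11},U_{12}):=\E[\pi^v_{11}\pi^u_{21}\mid U_{11},U_{12}].
\]
The first term is an average of i.i.d.\ variables that are \(\dom1\) and have mean
\(K_t(v,u)\). It differs from \(K_t(v,u)\) by \(\dom n^{-1/2}\).

In the second term, \(|g|\le CL\ell/r\). Conditioning on the column shock and using
\eqref{eq:kernel} shows that \(g\) is centred in each argument and that
\(\E[|g|\mid\text{either argument}]\le C(L\ell/r)^2\). Bernstein's inequality
given \(U_{1i}\) therefore yields
\[
  \sum_{i'<i}\{g(U_{1i},U_{1i'})+g(U_{1i'},U_{1i})\}\dom(N_1/r^3)^{1/2}+r^{-1}.
\]
These sums are martingale differences in \(i\). By \eqref{eq:burk} the second term
is \(\dom r^{-1/2}+N_1^{-1/2}\). Finally, \(r^{-1/2}\le n^{-1/3}\).
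\end{proof}

Fix \(b>0\) and a positive definite \(A\). For a function \(y\) on \(\calG\), let
\(\calA(y,\varepsilon)\) be the set of \(v\in\calG\) such that
\[
  y(v)-\tfrac12v'Av+\varepsilon(1+\|v\|^2)\ge
  y(u)-\tfrac12u'Au-\varepsilon(1+\|u\|^2)\qquad\text{for all }u\in\calG .
\]
Let \(\Gamma_t\) be a centred Gaussian process with covariance \(bK_t\).

\begin{lemma}[Gaussian near-maximisers]\label{lem:gauss}
If \(\varepsilon_n\to0\), there is \(\varepsilon_n'\to0\) such that, for all
\(t\in\calT\) and \(\calE\subseteq\R^d\),
\[
  \Pr\{\calA(\Gamma_t,\varepsilon_n)\cap\calE\ne\emptyset\}
  \le\Pr(\calZ_{b,A}\in\calE^{\varepsilon'_n})+\varepsilon'_n .
\]
\end{lemma}

\begin{proof}
Take any sequence \(t=t_n\in\calT\). For fixed \(v,u\),
Assumption~\ref{asm:crit}(iii) shows that dropping the projection in \(K_t(v,u)\)
changes it by \(O(1/r)\), and that dropping \(\chi\) changes it by \(O(1/L)\). By
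(iv) and polarisation, \(K_t\) converges pointwise to the kernel of \(\mathbb W\).
Also \(\Gamma_t(0)=0\) and \(\var\{\Gamma_t(v)-\Gamma_t(u)\}\le C\|v-u\|\).

Extend \(\Gamma_t\) to \(\R^d\) by projecting onto the ball of radius \(2\ell\).
Dudley's entropy bound gives continuous versions that are tight on compact sets,
with \(\E\sup_{\|v\|\le R}|\Gamma_t(v)|\le CR^{1/2}\). Summing over dyadic shells
shows that \(\Gamma_t\leadsto\sqrt b\,\mathbb W\) in the separable Banach space of
continuous \(z\) with \(z(v)=o(\|v\|^2)\) at infinity, normed by
\(\sup_v|z(v)|/(1+\|v\|^2)\).

Suppose that \(z_n\to z\) in this space and \(v_n\in\calA(z_n,\varepsilon_n)\).
Taking \(u=0\) shows that \(v_n\) is bounded. Since \(\calG\) becomes dense, every
limit point of \(v_n\) maximises \(z(v)-\frac12v'Av\). On a Skorokhod
representation, all points of \(\calA(\Gamma_t,\varepsilon_n)\) therefore converge
almost surely to \(\calZ_{b,A}\). As \(t_n\) was arbitrary, the claim follows.
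\end{proof}

\subsection{A general argmax theorem with a random centre}

Let \(w\) be as in Lemma~\ref{lem:max}, and put
\(Y_t=(r^2H^w[f_{t,v}])_{v\in\calG}\). Let \(Q_n\) be a random twice continuously
differentiable function on \(\calN\), with a measurable maximiser
\(\theta_n^\circ\) over \(\calT\). Let \(\theta_n\pto\theta_0\) maximise
\(Q_n(\theta)+H^w[m_\theta]\) over \(\calN\) to within \(o_P(r^{-2})\). A
subscript \(\F\) denotes conditioning on a \(\sigma\)-algebra \(\F\), which depends
on \(n\).

\begin{proposition}\label{prp:centre}
Suppose that the following hold for some \(c>0\).
\begin{enumerate}[(i)]
\item \(\nabla Q_n(\theta_0)=o_P(n^{-1/4})\), and
\(\sup_{\|\theta-\theta_0\|\le\eta_n}\|\nabla^2Q_n(\theta)+A\|\pto0\) whenever
\(\eta_n\to0\).
\item There are \(\zeta_1,\dots,\zeta_J\), independent given \(\F\), with
\(J\le N_1+N_2\), such that \(Q_n=Q^0_n+\sum_jq_j\) and \(Y_t=\sum_jy_{tj}\). Here
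\(Q_n^0\) is \(\F\)-measurable, and \(q_j\) and \(y_{tj}\) are
\(\F\vee\sigma(\zeta_j)\)-measurable. Moreover
\(\|\nabla q_j\|+\|\nabla^2q_j\|\le l_j\) for constants with
\(\sum_jl_j^2\dom n^{-1}\) and \(r\max_jl_j\dom n^{-c}\).
\item Uniformly in \(t\in\calT\), each of \(y_{tj}\), \(\E_\F Y_t\),
\(\var_\F(Y_t)-bK_t\) and \(\cov_\F\{r\nabla Q_n(t),Y_t\}\) is \(\dom n^{-c}\).
\end{enumerate}
Then, with \(\hat v=r(\theta_n-\theta_n^\circ)\),
\[
  \dBL\bigl(\calL_\F(r\theta_n^\circ,\hat v),\
  \calL_\F(r\theta_n^\circ)\otimes\calL(\calZ_{b,A})\bigr)\pto0 .
\]
The same holds given any sub-\(\sigma\)-algebra of \(\F\).
\end{proposition}

\begin{proof}
Below, \(\varepsilon_n\ge1/\ell\) is a non-random sequence that tends to zero
sufficiently slowly.

\emph{Step 1: locating the centre.} Let \(\Psi_t=rA^{-1}\nabla Q_n(t)\) and
\[
  \Xi=\min\Bigl\{1,\ n^{1/4}\|\nabla Q_n(\theta_0)\|
  +\sup_{t\in\calT}\|\nabla^2Q_n(t)+A\|\Bigr\}.
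\]
By (i), \(\E_\F\Xi\pto0\). Changing \(\zeta_j\) changes \(\Xi\) by at most
\(4n^{1/4}l_j\). By the bounded differences inequality given \(\F\), the event
\(\{\Xi>\E_\F\Xi+n^{-1/8}\}\) is negligible.

When \(\Xi\) is below a small constant, \(Q_n\) is strongly concave on \(\calT\).
Then \(Q_n(\theta_n^\circ)\ge Q_n(\theta_0)\) gives
\begin{equation}\label{eq:interior}
  \|\theta_n^\circ-\theta_0\|\le C\|\nabla Q_n(\theta_0)\|\le n^{-1/4}/2,
  \qquad\text{and so}\qquad\nabla Q_n(\theta_n^\circ)=0 .
\end{equation}
Expand \(\nabla Q_n(t)\) about \(\theta_n^\circ\). We obtain an event \(E_n\in\F\)
with \(\Pr(E_n)\to1\) such that, on \(E_n\) and outside a negligible event,
\eqref{eq:interior} holds and
\begin{equation}\label{eq:newton}
  \|\Psi_t-r(\theta_n^\circ-t)\|\le\varepsilon_n\,r\|\theta_n^\circ-t\|
  \qquad\text{for all }t\in\calT .
\end{equation}

\emph{Step 2: reduction to the grid.} By (i), \eqref{eq:interior} and consistency,
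\[
  r^2\{Q_n(\theta_n^\circ+v/r)-Q_n(\theta_n^\circ)\}
  =-\tfrac12v'Av+o_P(1)\|v\|^2
\]
uniformly over \(\|v\|\le\max(\|\hat v\|,2\ell)\). Let
\(\mathbb W_n(v)=r^2H^w[m_{\theta_n^\circ+v/r}-m_{\theta_n^\circ}]\) for
\(\theta_n^\circ+v/r\in\calN\). Lemma~\ref{lem:max}, summed over dyadic shells,
gives
\[
  \E\sup_{\|v\|\ge\ell}|\mathbb W_n(v)|/\|v\|^2
  \le C\ell\sum_{s\ge0}(2^s\ell)^{-3/2}\le C\ell^{-1/2}.
\]
Comparing the criterion at \(\hat v\) and at \(0\) shows that \(\|\hat v\|\le\ell\)
with probability tending to one.

Lemma~\ref{lem:max} also gives
\[
  |\mathbb W_n(v)-Y_t(u)|=O_P(\ell h^{1/2})+O_P\{\ell(\ell/L)^{1/2}\}=O_P(\ell^{-1/2}),
\]
uniformly over \(u\in\calG\), \(\|v-u\|\le d^{1/2}h\) and
\(r\|t-\theta_n^\circ\|\le h\). The first term accounts for moving the two
endpoints, and the second for inserting \(\chi\). Let \(\check v\) be a point of
\(\calG\) nearest to \(\hat v\). Near-maximality of \(\theta_n\) now implies that,
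with probability tending to one,
\begin{equation}\label{eq:grid}
  \|\check v-\hat v\|\le\varepsilon_n,\quad\text{and}\quad
  t\in\calT,\ \check v\in\calA(Y_t,\varepsilon_n)\quad
  \text{whenever }r\|t-\theta_n^\circ\|\le h .
\end{equation}

\emph{Step 3: decoupling at a fixed location.} Fix \(t\in\calT\) and let
\(\delta=\varepsilon_nh\ge\ell^{-4}\). By (ii) and (iii),
\((\Psi_t,Y_t)-\E_\F(\Psi_t,Y_t)=\sum_jX_j\), where the \(X_j\dom n^{-c}\) are
conditionally independent and centred. Their dimension is at most \(\ell^C\).
Truncate each \(X_j\) at norm \(n^{-c/2}\) and centre it again given \(\F\). The
resulting changes in the sum and in its conditional covariance are negligible.
Apply \eqref{eq:zaitsev} given \(\F\). It couples the truncated sum with a Gaussian
vector to within \(\delta/4\), outside a negligible event.

By (iii), the covariance \(\Sigma_1\) of that Gaussian vector satisfies
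\(\Sigma_1-\Sigma_2\dom n^{-c}\), where \(\Sigma_2\) is block diagonal with blocks
\(\var_\F(\Psi_t)\) and \(bK_t\). For positive semi-definite matrices,
\(\|\Sigma_1^{1/2}-\Sigma_2^{1/2}\|\le\|\Sigma_1-\Sigma_2\|^{1/2}\). Replacing
\(\Sigma_1\) by \(\Sigma_2\) therefore moves the Gaussian vector by
\(\dom n^{-c/2}\). Also \(\E_\F Y_t\dom n^{-c}\).

So, given \(\F\), we can couple \((\Psi_t,Y_t)\) with a pair of independent
Gaussian vectors \((\Psi_t',\Gamma_t)\). The conditional probability that the two
pairs are more than \(\delta\) apart is at most a negligible variable \(p_n(t)\).
We take \(p_n(t)\) to be the sum of the conditional bounds from the steps above,
so it is jointly measurable. Using the coupling twice gives, for all Borel sets
\(\calE_1\) and \(\calE_2\),
\begin{equation}\label{eq:decouple}
  \Pr_\F(\Psi_t\in\calE_1,\,Y_t\in\calE_2)\le
  \Pr_\F(\Psi_t\in\calE_1^{2\delta})\Pr(\Gamma_t\in\calE_2^\delta)+2p_n(t).
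\end{equation}

\emph{Step 4: integrating over the location.} Let \(\calE\subseteq\R^{2d}\) be
closed, and put
\[
  \calE_t=\{v:(rt,v)\in\calE^{2\varepsilon_n}\},\qquad
  \mathcal B_t=\{y:\calA(y,\varepsilon_n)\cap\calE_t\ne\emptyset\}.
\]
Let \(1/\varpi\) be the volume of a ball of radius \(h/r\). Since \(\varpi\le n^C\),
\(\varpi\) times the integral over \(\calT\) of a negligible variable is
\(o_P(1)\). None of the \(o_P(1)\) terms below depends on \(\calE\).

Suppose that \eqref{eq:newton} and \eqref{eq:grid} hold and that
\((r\theta_n^\circ,\hat v)\in\calE\). Then every \(t\) within \(h/r\) of
\(\theta_n^\circ\) has \(\|\Psi_t\|\le(1+\varepsilon_n)h\) and
\(Y_t\in\mathcal B_t\). By Fubini's theorem and \eqref{eq:decouple},
\begin{align*}
  \Pr_\F\{(r\theta_n^\circ,\hat v)\in\calE\}
  &\le\varpi\int_\calT\Pr_\F\{\|\Psi_t\|\le(1+\varepsilon_n)h,\,
   Y_t\in\mathcal B_t\}\,\dd t+o_P(1)\\
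  &\le\varpi\int_\calT\Pr_\F\{\|\Psi_t\|\le(1+3\varepsilon_n)h\}\,
   \Pr(\Gamma_t\in\mathcal B_t^\delta)\,\dd t+o_P(1).
\end{align*}
Put \(h'=h(1+3\varepsilon_n)/(1-\varepsilon_n)\). On \(E_n\), \eqref{eq:newton}
bounds the first factor by \(\Pr_\F(r\|\theta_n^\circ-t\|\le h')\) plus a
negligible variable. If \(\Gamma_t\in\mathcal B_t^\delta\), then
\(\calA(\Gamma_t,2\varepsilon_n)\) meets \(\calE_t\). So Lemma~\ref{lem:gauss}
bounds the second factor by
\(\Pr(\calZ_{b,A}\in\calE_t^{\varepsilon_n'})+\varepsilon_n'\).

Take \(\calZ_{b,A}\) independent of everything else, and let
\(\varepsilon_n''=2\varepsilon_n+\varepsilon_n'+h'\). If
\(r\|\theta_n^\circ-t\|\le h'\) and \(\calZ_{b,A}\in\calE_t^{\varepsilon_n'}\), then
\((r\theta_n^\circ,\calZ_{b,A})\in\calE^{\varepsilon''_n}\). Fubini's theorem now
gives
\[
  \Pr_\F\{(r\theta_n^\circ,\hat v)\in\calE\}\le
  (h'/h)^d\bigl[\Pr_\F\{(r\theta_n^\circ,\calZ_{b,A})\in\calE^{\varepsilon''_n}\}
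  +\varepsilon_n'\bigr]+o_P(1).
\]
As \(h'/h\to1\), the Prokhorov distance between the two conditional laws tends to
zero in probability, and hence so does \(\dBL\). The last claim follows from the
tower property, because \(\dBL\) is bounded and jointly convex.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:boot}}

Assumption~\ref{asm:crit}(ii), with a variance calculation at \(\theta_0\), gives
\begin{equation}\label{eq:hess}
  \E\sup_{\|\theta-\theta_0\|\le\delta}
  \bigl\{\|\nabla^2\bar M_n(\theta)+A_0\|
  +\|\nabla^2\bar M^*_n(\theta)+\rho\tilde A_n\|\bigr\}
  \le C\{n^{-1/2}+\omega(\delta)\}.
\end{equation}
Both \(\bar\psi_n\) and \(\psi_n^*\) have second moment at most
\(\operatorname{tr}\Omega_n\). They are therefore \(O_P(\|S_n\|)\), and
\(\|S_n\|=O(n^{-1/2})\).

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Apply Proposition~\ref{prp:centre} with \(Q_n=\bar M_n\), \(w_{ij}=1\),
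\(A=A_0\), \(b=1\), \(\F=\F_2\) and \(c=1/6\). Condition (i) follows from
\eqref{eq:hess} and \(\nabla\bar M_n(\theta_0)=\bar\psi_n\). For (ii), let
\(\zeta_j=(U_{2j},V_{1j},\dots,V_{N_1j})\) and
\[
  q_j=N_2^{-1}\chi_2(U_{2j})\mu_2(\cdot,U_{2j}),\qquad y_{tj}=(R^v_{2j})_{v\in\calG},
  \qquad l_j=L/N_2 .
\]
The rest of \(\bar M_n\) is \(\F_2\)-measurable, and \(r/N_2\le n^{-1/3}\).

For (iii), Lemma~\ref{lem:sums}(a) bounds \(y_{tj}\). By
Lemma~\ref{lem:sums}(b), \(\E_\F R^v_{2j}\dom(N_2r)^{-1/2}\). These conditional
means are independent and centred given \(\bm U_1\), so \(\E_\F Y_t\dom r^{-1/2}\)
by \eqref{eq:burk}. Next,
\[
  \cov_\F\{Y_t(v),Y_t(u)\}=\E_\F\sum_jR^v_{2j}R^u_{2j}
  -\sum_j\E_\F R^v_{2j}\,\E_\F R^u_{2j},
\]
which differs from \(K_t(v,u)\) by \(\dom n^{-1/3}+r^{-1}\), by
Lemma~\ref{lem:sums}(b) and (c). Finally, apply Lemma~\ref{lem:sums}(b) with
\(\phi=1\) and with \(\phi\) a coordinate of \(\chi_2\nabla\mu_2(t,\cdot)/L\). This
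gives
\[
  \cov_\F\{r\nabla Q_n(t),Y_t(v)\}=r\sum_j\cov_\F\{\nabla q_j(t),R^v_{2j}\}
  \dom(r/N_2)^{1/2}\le n^{-1/6}.
\]
Part (a) is the conclusion of the proposition for the trivial \(\sigma\)-algebra.

(b) By \eqref{eq:interior}, \(\bar\theta_n-\theta_0=O_P(\|S_n\|)\). With
probability tending to one,
\[
  0=\nabla\bar M_n(\bar\theta_n)=\bar\psi_n-(A_0+\Upsilon_n)(\bar\theta_n-\theta_0),
\]
where \(-(A_0+\Upsilon_n)\) is the average of \(\nabla^2\bar M_n\) over the segment
from \(\theta_0\) to \(\bar\theta_n\). By \eqref{eq:hess}, \(\Upsilon_n=o_P(1)\),
and \(\Upsilon_n=O_P(n^{-\nu/2})\) if \(\omega(\delta)=O(\delta^\nu)\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boot}]
(a) Take \(w=w^*\), \(A=\rho A_0\), \(b=2\) and \(c=(2-\kappa)/6\), so that
\(r/n\le n^{-2c}\). Let \(\F\) be generated by all the shocks, by \(\bm W_n\) and by
the multipliers of the heavy clusters. Let \(Q_n\) be \eqref{eq:barstar}, with
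\(\hat\mu_k\) replaced by zero when \(N_k^{-1}\sum_iD_k(U_{ki})>L\). Then
\(Q_n=\bar M_n^*\) with probability tending to one, and the first two derivatives
of \(\hat\mu_k\) are bounded by \(L\).

By Theorem~\ref{thm:main}, \(\hat\theta_n-\theta_0=O_P(\|S_n\|)\). Hence
\(\nabla\bar M_n^*(\theta_0)=\psi_n^*+\rho\tilde A_n(\hat\theta_n-\theta_0)\) is
\(O_P(\|S_n\|)\), and \eqref{eq:hess} gives (i). For (ii), index the summands by
\((k,i)\) and take \(\zeta_{ki}=\xi_{ki}\), \(l_{ki}=CL/N_k\) and
\[
  q_{ki}=N_k^{-1}\chi_k(U_{ki})\xi_{ki}\{\mu_k(\cdot,U_{ki})-\hat\mu_k\},\qquad
  y_{t,ki}(v)=\xi_{ki}(R^v_{ki}-\bar R^v_k),
\]
where \(\bar R_k^v=N_k^{-1}\sum_iR^v_{ki}\).

We turn to (iii). Given \(\bm U_2\), the \(R^v_{1i}\) are independent and centred,
so \(\sum_jR^v_{2j}=\sum_iR^v_{1i}\dom1\). Thus \(\bar R^v_k\dom N_k^{-1}\) and
\(y_{t,ki}\dom n^{-1/2}\). The mean \(\E_\F Y_t\) is the sum of the \(y_{t,ki}\)
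over heavy clusters. It is \(\dom r^{-1/2}+n^{-1/2}\), by
Lemma~\ref{lem:sums}(b) and \eqref{eq:burk} given the shocks. Further,
\[
  \cov_\F\{Y_t(v),Y_t(u)\}=\sum_k\sum_i\chi_k(U_{ki})
  (R^v_{ki}-\bar R^v_k)(R^u_{ki}-\bar R^u_k).
\]
Restoring the heavy clusters and removing the centring changes this by
\(\dom r^{-1}+n^{-1}\). By Lemma~\ref{lem:sums}(c), it differs from \(2K_t(v,u)\)
by \(\dom n^{-1/3}\). The cross-covariance is
\[
  \sum_k\frac r{N_k}\sum_i\chi_k(U_{ki})
  \{\nabla\mu_k(t,U_{ki})-\nabla\hat\mu_k(t)\}(R^v_{ki}-\bar R^v_k).
\]
Its terms containing \(\bar R^v_k\) are \(\dom r/n\). The others are sums of the
form \((r/N_k)\sum_i\phi(U_{ki})R^v_{ki}\) with \(|\phi|\le1\), times factors
bounded by \(L\). By Lemma~\ref{lem:sums}(b), the mean of such a sum given \(\F_k\)
is \(\dom(r/N_k)^{1/2}\). By Lemma~\ref{lem:sums}(a) and \eqref{eq:burk}, its
deviation from that mean is \(\dom r(N_kn)^{-1/2}\le r/n\). All these bounds are at
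most \(n^{-c}\). Proposition~\ref{prp:centre}, given \(\bm W_n\), now yields (a)
after a translation by \(r\hat\theta_n\).

(b) By \eqref{eq:interior}, \(\bar\theta_n^*-\theta_0=O_P(\|S_n\|)\). With
probability tending to one,
\[
  0=\psi_n^*+\Upsilon_n^*(\bar\theta_n^*-\theta_0)
  -\rho\tilde A_n(\bar\theta_n^*-\hat\theta_n),
\]
where \(\Upsilon_n^*\) obeys the same bounds as \(\Upsilon_n\), by \eqref{eq:hess}.
Solving for \(\rho(\bar\theta_n^*-\hat\theta_n)\) gives the claim.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:convex} and~\ref{thm:size} and
Proposition~\ref{prp:hess}}\label{sec:prf-size}

Let \(B_n\) be non-random matrices of a fixed size with
\(B_nS_n^2B_n'\preceq I\), so that \(\|B_n\|\le r\). Suppose that \(B_n\) times
each remainder in Theorems~\ref{thm:main}(b) and~\ref{thm:boot}(b) is \(o_P(1)\).
This is the case if \(\|B_n\|\|S_n\|=O(1)\). It is also the case under (H), together
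with (A) for the bootstrap remainder. Pass to a subsequence along which
\[
  B_n/r\to B,\qquad B_nA_0^{-1}\Omega_nA_0^{-1}B_n'\to\Sigma .
\]

Let \(x_n\) be vectors such that \(x_n'\Omega_nx_n\) converges. Condition (L) gives
Lindeberg's condition for \(x_n'\bar\psi_n\). With
\(\bar\Delta_k=N_k^{-1}\sum_i\Delta_{ki}\), it also gives
\[
  \max_{k,i}|x_n'\Delta_{ki}|/N_k\pto0,\qquad
  \sum_kN_k^{-2}\sum_i\{x_n'(\Delta_{ki}-\bar\Delta_k)\}^2-x_n'\Omega_nx_n\pto0 .
\]
By the Lindeberg--Feller theorem and the Cram\'er--Wold device,
\(B_nA_0^{-1}\bar\psi_n\leadsto N(0,\Sigma)\). The law of \(B_nA_0^{-1}\psi_n^*\)
given the shocks and \(\bm W_n\), and hence given \(\bm W_n\), has the same limit
in probability.

Let \(T_\gamma=\Sigma^{1/2}Z_0+\gamma B\calZ\), with \(Z_0\) standard normal and
independent of \(\calZ\). The maps \((x,y)\mapsto B_n(x+y)/r\) are uniformly
Lipschitz. So Theorems~\ref{thm:main} and~\ref{thm:boot} give
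\begin{equation}\label{eq:limits}
  B_n(\hat\theta_n-\theta_0)\leadsto T_1,\qquad
  \dBL\bigl(\calL^*\{\rho B_n(\tilde\theta_n^*-\hat\theta_n)\},\calL(T_\gamma)\bigr)\pto0
  \quad\text{for }\gamma=(2\rho)^{1/3}.
\end{equation}
Also \(B_n(A_0^{-1}G_n+\gamma r^{-1}\calZ)\leadsto T_\gamma\) for every \(\gamma\).
The choice \(B_n=I/\|S_n\|\) proves the claim made after Theorem~\ref{thm:convex}.

If \(B_nS_n^2B_n'=I\), then \(\Sigma+BB'=I\). For \(\gamma>0\), \(T_\gamma\) is
then the image of \((Z_0,\calZ)\) under a surjective linear map, so its law is
equivalent to Lebesgue measure.

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
The first claim follows from Theorem~\ref{thm:main} and (H). For the others, take
\(B_n=S_n^{-1}\), which preserves the class of convex Borel sets. Weak convergence
to an absolutely continuous law is uniform over this class \citep{Rao}. Apply this
to \eqref{eq:limits} and to the approximating laws, using almost surely convergent
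subsequences for the bootstrap. Every subsequence then has a further subsequence
along which the claims hold, which proves them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
Take \(B_n=a_n'/\|S_na_n\|\). Under either alternative, \eqref{eq:limits} holds
along subsequences. The distribution functions of \(|T_1|\) and \(|T_\gamma|\) are
continuous and strictly increasing on \([0,\infty)\). So
\(\hat q_n/\|S_na_n\|\) converges in probability to the \((1-\alpha)\)-quantile
\(q\) of \(|T_\gamma|\), and the coverage tends to \(\Pr(|T_1|\le q)\).

This limit equals \(1-\alpha\) if \(\rho=1/2\), because then \(\gamma=1\). It also
equals \(1-\alpha\) if \(r\|S_na_n\|\to\infty\), because then \(B=0\). For
\(\rho=1\) we use the comparison made by CR. The function
\(x\mapsto\Pr(|\Sigma^{1/2}Z_0+x|\le q)\) is even and non-increasing in \(|x|\).
Conditioning on \(\calZ\) gives
\(\Pr(|T_1|\le q)\ge\Pr(|T_\gamma|\le q)=1-\alpha\).
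\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:hess}]
By Theorem~\ref{thm:main}, all evaluation points are within \(O_P(n^{-1/2})\) of
\(\theta_0\). By \eqref{eq:hess}, the contribution of \(\bar M_n\) to \(\hat D(u)\)
is \(u'A_0u+o_P(1)\). Under (H) its error is \(O_P(n^{-\nu/2})=o_P(n^{1/2}/r)\). By
Lemma~\ref{lem:max}, the contribution of \(H\) is
\(O_P\{\ell(n^{1/2}/r)^{3/2}\}\). This is \(o_P(n^{1/2}/r)\), because
\(n^{1/2}/r\le n^{-1/6}\).
\end{proof}

\section{Proofs for Section~\ref{sec:ms}}

\subsection{Proof of Proposition~\ref{prp:ms}}

The calculations follow those of \citet{KP} and CR. Under
Assumption~\ref{asm:ms}(i), and when \(X\) has a density, \(\beta_0\) maximises
the population criterion and \(\hat\beta_n\pto\beta_0\) (Lemma~3 of CR and its
proof). This gives Assumption~\ref{asm:crit}(i). For each \(\theta\),
\(m_\theta=\ind\{Y=-1\}+Y\ind\{X_1+\tilde X'\theta\ge0\}\) almost surely given
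\(U_{k1}\). Differentiating under the integral sign,
\begin{equation}\label{eq:msgrad}
\begin{split}
  \nabla\mu_k(\theta,u)&=\int\tilde x\,(g_kp_k)(-\tilde x'\theta,\tilde x;u)\,\dd\tilde x,\\
  \nabla^2\mu_k(\theta,u)&=-\int\tilde x\tilde x'\,
  \partial_{x_1}(g_kp_k)(-\tilde x'\theta,\tilde x;u)\,\dd\tilde x .
\end{split}
\end{equation}
The integrands are continuous in \(\theta\) and bounded by
\(\bar D_k(u)(1+\|\tilde x\|)^{-d-1-\eta}\). Dominated convergence gives
Assumption~\ref{asm:crit}(ii), with \(D_k=C\bar D_k\). Under the H\"older condition,
\[
  \omega(\delta)\le C\delta^\nu\int\|\tilde x\|^{2+\nu}
  (1+\|\tilde x\|)^{-d-3-\eta}\,\dd\tilde x=O(\delta^\nu).
\]

Next, \(F_{\theta,\delta}\le\ind\{|x_1+\tilde x'\theta|\le\delta\|\tilde x\|\}\).
Integrating against \(p_k\), first in \(x_1\), gives (iii). The density
\(f_X=\E p_1(\cdot\mid U_{11})\) is continuous and at most
\(C(1+\|x\|)^{-d-3-\eta}\). Almost surely, \((m_{\theta+\delta v}-m_\theta)^2\) is
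the indicator that \(X_1\) lies between \(-\tilde X'\theta\) and
\(-\tilde X'(\theta+\delta v)\). Dominated convergence gives the limit in (iv).

If \(\Lambda(v)=0\) for some \(v\ne0\), then \(f_X\) vanishes on the hyperplane
\(\{x:x'\beta_0=0\}\). By Fubini's theorem and continuity, so does
\(p_1(\cdot\mid u)\) for almost every \(u\). Its gradient vanishes there too,
because \(p_1\ge0\). Then \eqref{eq:msgrad} gives \(A_0=0\), a contradiction.

For the last claim, condition on \(U_{2j}\). Then
\(N_1^{-1}\sum_i\xi_{1i}m_\theta(W_{ij})\) is a centred i.i.d.\ average over a
bounded VC-subgraph class, so its supremum in absolute value has mean
\(O(n^{-1/2})\). Average over \(j\), argue in the same way for the columns, and use
\(\bar\xi_k\pto0\). The first term of \eqref{eq:boot} is thus \(o_P(1)\) uniformly
in \(\theta\). Comparing \(\tilde M_n^*\) at \(\tilde\theta_n^*\) and at
\(\hat\theta_n\) gives \(\tilde\theta_n^*-\hat\theta_n\pto0\). \qed

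\subsection{Proof of Theorem~\ref{thm:sharp}}

\emph{The law.} Let \(\varphi\) be a smooth even density on \(\R\), supported in
\([-1,1]\), and constant and positive near zero. Let \(X=(X_1,T_1,T_2)'\) have
independent coordinates with density \(\varphi\), independently across cells. Give
each row an independent random sign \(\varsigma_i\), and let \(\beta_0=(1,0,0)'\).

Let \(F_0\) be a smooth distribution function with bounded density and
\(F_0(z)=1/2+z/8\) on \([-2,2]\). Let \(\varrho\) be a smooth function that equals
one on \([-1,1]\) and is supported in \([-2,2]\). Given the covariates and the
signs, draw the errors independently across cells, with distribution function
\[
  z\mapsto F_0(z)+\frac{c_0}8\,\varrho(z)\varrho(T_1)\varrho(T_2)
  \{|z|^{1+\nu}T_2+\varsigma T_1\}.
\]
For small \(c_0\in(0,1)\) this is a distribution function, and it is continuously
differentiable in \((z,T_1,T_2)\). On the support of \(X\),
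\[
  \E[Y\mid X,\varsigma]=\tfrac14\{X_1+c_0|X_1|^{1+\nu}T_2+c_0\varsigma T_1\}.
\]
Averaging over \(\varsigma\) shows that \(\mathrm{Med}[\epsilon\mid X]=0\), and
that \(\E[Y\mid X]\ne0\) when \(X_1\ne0\). The density of \(X\) is positive near the
origin, smooth and compactly supported. So Assumption~\ref{asm:ms}(i)--(ii) and the
H\"older condition of Proposition~\ref{prp:ms} hold.

Write \(T=(T_1,T_2)'\), \(\lambda=\varphi(0)\E T_1^2/4\) and
\(\Phi(\theta)=\E[T\,T_2|T'\theta|^{1+\nu}]/\E T_1^2\). The map \(\Phi\) is
continuous, even and homogeneous of degree \(1+\nu\), and its second coordinate
satisfies \(\Phi_2(e_1)=\E|T_1|^{1+\nu}\). We have \(\mu_2=M_0\) and, by
\eqref{eq:msgrad}, for \(\theta\) near zero,
\begin{equation}\label{eq:example}
  \nabla\mu_1(\theta,\varsigma)=\lambda\{-\theta+c_0\Phi(\theta)+c_0\varsigma e_1\}.
\end{equation}
Hence \(A_0=\lambda I\) and \(\Omega_n=\lambda^2c_0^2e_1e_1'/n\).

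\emph{The estimator.} Let \(\bar\varsigma=n^{-1}\sum_i\varsigma_i\). By
\eqref{eq:example}, with probability tending to one,
\(\bar\theta_n=c_0\bar\varsigma e_1+c_0\Phi(\bar\theta_n)\). Since
\(\bar\theta_n=O_P(n^{-1/2})\), we get \(n^{1/2}\bar\theta_n\leadsto c_0Z_0e_1\) and
\[
  n^{(1+\nu)/2}\bar\theta_{n,2}=c_0\Phi_2(n^{1/2}\bar\theta_n)+o_P(1)
  \leadsto c_\nu|Z_0|^{1+\nu},\qquad c_\nu=c_0^{2+\nu}\E|T_1|^{1+\nu}.
\]
Also \(rn^{-(1+\nu)/2}=(N_2/N_1^{(1+3\nu)/2})^{1/3}\).
Theorem~\ref{thm:main}(a) now gives the limit in (a) and the divergence in (b).
The limit in (a) is \(\calZ_2\) plus an independent positive variable, so its law
differs from that of \(\calZ_2\).

\emph{The bootstrap.} By \eqref{eq:example}, near zero the first term of
\eqref{eq:barstar} has the constant gradient \(\psi_n^*\), which is a multiple of
\(e_1\). So \(\rho(\bar\theta_n^*-\hat\theta_n)=\tilde A_n^{-1}\psi_n^*\) with
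probability tending to one. If \(a_n'\tilde A_n^{-1}e_1=0\), then
Theorem~\ref{thm:boot}(a) gives \(r\hat q_n=O_P(1)\). In that case the coverage
tends to zero whenever \(r|a_n'\hat\theta_n|\pto\infty\). This proves (b).

For (c), take
\[
  a_n=\frac{(\delta_n,1)'}{(1+\delta_n^2)^{1/2}},\qquad
  \tilde A_n^{-1}=\frac1\lambda\begin{pmatrix}1&-\delta_n\\-\delta_n&1\end{pmatrix},
\]
so that \(a_n'\tilde A_n^{-1}e_1=0\). By Theorem~\ref{thm:convex},
\(r(\delta_n\hat\theta_{n,1}+\hat\theta_{n,2})=r\delta_nc_0\bar\varsigma+O_P(1)\).
Its absolute value diverges in probability, because \(r\delta_n/n^{1/2}\to\infty\).
\qed

\end{document}
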